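# Learning Without Forgetting in LoRA: Exact Spectral Thresholds for Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) should change a model on new inputs and preserve it on old ones. We determine when this is possible in a deep, normalized self-attention model with tied pre-trained weights. The norm of the value adapter has three exact thresholds.

Below half the top spectral gap of the value matrix, an adapter moves all tightly clustered prompts alike, so it forgets as much as it learns. Below half the *largest* spectral gap, it acts on such prompts as a linear probe of the mean token. Above this second threshold, if the two lowest eigenvalues are small, rank-one adapters can assign arbitrary outputs to any finite family of distinct prompts. Such memorization affects only a vanishing fraction of tightly clustered prompts until the norm reaches a third threshold, set by the trace of the value matrix. Only the third threshold depends on the rank.

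## 1. Introduction

LoRA (Hu et al., 2022) freezes a pre-trained Transformer and adds a low-rank matrix to the weights of each layer. It reduces catastrophic forgetting but does not remove it (Biderman et al., 2024). This could be a failure of training, or there could be no adapter of the permitted size that learns the new task and keeps the old one. We locate the boundary between these two situations in a tractable model.

**Mean-field modeling.** We regard tokens as interacting particles on the sphere and depth as time (Sander et al., 2022; Geshkovski et al., 2025). Koubbi, Hernandez and Boussard (2026) proposed to study forgetting in this model through the displacement of the limiting cluster. They bound this displacement in terms of the top spectral gap of the value matrix. Their experiments show an abrupt loss of performance as the adapter norm grows. They also show an effect of the rank that their theory does not fully capture.

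**LoRA modeling.** Their bounds follow one prompt under a tied or random adapter. To compare learning with forgetting, we pass several prompts through the *same* adapter and allow the best possible choice of it. As in practice, the adapter may vary from layer to layer. Its value component has rank at most $r$ and operator norm at most $\rho$ in each layer.

**Contributions.** Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of the value matrix $V$, and let $\mathrm{gap}_k=\lambda_k-\lambda_{k+1}$. Define
$$
\rho_{\rm sep}=\frac{\mathrm{gap}_1}{2},\qquad
\rho_{\rm mem}=\max_k\frac{\mathrm{gap}_k}{2},\qquad
\rho_{\rm ctx}(r)=\max\left\{\rho_{\rm mem},\ \frac{\operatorname{tr}V+(d-2)\lambda_d}{d+r-2}\right\}.
$$
Call a prompt *tight* if its tokens are close to one another.

- **Unavoidable forgetting.** For $\rho<\rho_{\rm sep}$, learning equals forgetting on tight prompts, up to an error exponentially small in the depth. For $\rho_{\rm sep}<\rho<\rho_{\rm mem}$, learning without forgetting is governed by linear separability (Theorem 3.1 and Corollary 3.2).
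- **Learning without forgetting.** For $\rho>\rho_{\rm mem}$, under a condition on the bottom of the spectrum, rank-one adapters fit arbitrary targets on any finite family of prompts (Theorem 4.2). These prompts need not be tight, and no feed-forward layer is used.
- **The role of the rank.** For $\rho<\rho_{\rm ctx}(r)$, every adapter still acts linearly on the mean token of most tight prompts. For $\rho>\rho_{\rm ctx}(r)$, an adapter can use more of the context than its mean (Theorem 4.3).

### Related Work

**LoRA fine-tuning.** Zeng and Lee (2024) bound the rank needed to reproduce a target network, with no constraint on the norm. Xie and Alanwar (2026) study a spectral threshold for individual adapted matrices and observe that it tracks the onset of forgetting. Our thresholds concern the function computed by the whole stack.

**Catastrophic forgetting.** Duranthon et al. (2026) and Marchetta et al. (2026) compute the forgetting caused by LoRA training in solvable models. Our lower bounds hold for every adapter, however it is trained.

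**Mean-field Transformers.** Convergence to the leading eigenvector of $V$ is studied by Rodríguez Abella et al. (2025), and its relation to the power method by Li and Altafini (2026). The closest positive result is due to Geshkovski, Rigollet and Ruiz-Balet (2024). They interpolate finitely many measures, choosing all attention and feed-forward weights freely. Agrachev and Letrouit (2024) prove controllability for generic equivariant systems. Here the backbone is prescribed, and the control may be far too weak to cancel it.

The linear tools we use are classical. They are indefinite quadratic Lyapunov functions (Coppel, 1978), control on projective space (Colonius and Kliemann, 2000), relaxed controls (Gamkrelidze, 1978), and the exchange of neighboring directions in the absence of domination (Bochi and Viana, 2005).

## 2. Setup: Adapted Self-Attention

**Notation.** We write $[x]=x/\|x\|$, and $\mathsf P_x=I-xx^\top$ for a unit vector $x$. Matrix norms are operator norms, except for the nuclear norm $\|\cdot\|_*$. The group of linear maps of a space $E$ with positive determinant is $GL^+(E)$.

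Throughout, $d\ge3$, the query–key matrix $A$ is arbitrary, and $V=V^\top\succeq0$ has $\lambda_1>\lambda_2$. We fix an orthonormal eigenbasis $u_1,\dots,u_d$ of $V$. The orthogonal projection onto $E_k=\operatorname{span}(u_1,\dots,u_k)$ is $\Pi_k$.

**Self-attention dynamics.** A *prompt* is a tuple $X=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$. With $\widetilde V=V+\Delta V(t)$ and $\widetilde A=A+\Delta A(t)$, its tokens follow the Post-LayerNorm dynamics
$$
\dot x_i=\mathsf P_{x_i}\widetilde V m_i,\qquad
m_i=\frac{\sum_j e^{\langle\widetilde Ax_i,x_j\rangle}x_j}{\sum_j e^{\langle\widetilde Ax_i,x_j\rangle}}. \tag{1}
$$
Different prompts share the weights and do not interact.

**Definition 2.1.** An *adapter* of depth $T$, budget $\rho$ and rank $r\in\{1,\dots,d\}$ is a piecewise constant pair $(\Delta V,\Delta A)$ on $[0,T]$. Both matrices have rank at most $r$, with $\|\Delta V(t)\|\le\rho$ and $\|\Delta A(t)\|\le\alpha$. It is a *value adapter* if $\Delta A=0$.

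The number $\alpha>0$ is fixed and arbitrary. None of the thresholds depends on it. The *propagator* of an adapter is the solution of $\dot\Phi_t=\widetilde V(t)\Phi_t$, $\Phi_0=I$.

**Learning and forgetting.** Without an adapter, all tokens of a prompt in the hemisphere $\{\langle x,u_1\rangle>0\}$ converge to $u_1$. This is the cone-collapse lemma of Koubbi et al. (2026). Its proof uses only that the attention weights form a probability vector, so it holds for every $A$.

Given old prompts $X^1,\dots,X^N$ and a new prompt $X^0$, we therefore set
$$
\mathrm{Forget}=\max_{j\ge1}\max_i\|x_i^j(T)-u_1\|,\qquad
\mathrm{Learn}=\max_i\|x^0_i(T)-u_1\|.
$$
The *center* of a prompt is $\bar x=[\sum_i x_i]$ and its *spread* is $s(X)=\max_{i,j}\|x_i-x_j\|$. Our lower bounds concern prompts of small spread with center in the cap
$$
\mathcal C=\{x\in\mathbb S^{d-1}:\langle x,u_1\rangle\ge3/4\}.
$$

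## 3. Forgetting Under Small Perturbations

### 3.1. Reduction to a Linear Probe

A single spectral gap larger than $2\rho$ restricts the adapter at every depth and every rank.

**Theorem 3.1.** *Suppose $\gamma:=\mathrm{gap}_k-2\rho>0$. There are $C,s_*>0$, depending only on $V,A,\rho,\alpha$, such that the following holds.*

*(i) For every adapter of budget $\rho$ and depth $T$ there is a matrix $M$ of rank $k$ with this property. Every prompt with $\bar x\in\mathcal C$ and $s(X)\le s_*$ satisfies*
$$
\max_i\|x_i(T)-[Mp]\|\le Ce^{-\gamma T/4} \tag{2}
$$
*for some $p\in\bar x+E_k$ with $\|p-\bar x\|\le Cs(X)^2$. If $k=1$, then $[Mp]$ is the same for all these prompts.*

*(ii) Suppose also that $k\ge2$ and $\mathrm{gap}_i<2\rho$ for all $i<k$. For every $G\in GL^+(E_k)$ and all large $T$, some rank-one value adapter of budget $\rho$ satisfies (2) with $M=G\Pi_k$.*

Thus the number of available linear features is the index of the first gap larger than $2\rho$. The error in $p$ is quadratic in the spread. The theorem therefore remains informative when the distances between prompts are as small as their spreads.

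### 3.2. Learning Versus Forgetting

**Corollary 3.2.** *Let $\rho<\rho_{\rm mem}$ differ from every $\mathrm{gap}_i/2$, and let $k$ be the first index with $\mathrm{gap}_k>2\rho$. Fix centers $\bar x^0,\dots,\bar x^N\in\mathcal C$, and let the spreads be small enough.*

1. *If $\rho<\rho_{\rm sep}$, every adapter satisfies $|\mathrm{Learn}-\mathrm{Forget}|\le Ce^{-\gamma T/4}$.*
2. *Let $\rho>\rho_{\rm sep}$. Suppose the centers lie in $E_k$, and let $\Gamma\subset E_k$ be the convex cone generated by the old centers.*
   - *If $\bar x^0$ is interior to $\Gamma$ in $E_k$, every adapter with $\mathrm{Forget}\le1$ satisfies $\mathrm{Learn}\le\mathrm{Forget}+Ce^{-\gamma T/4}$.*
   - *If $\bar x^0\notin\Gamma$, then for every $\delta>0$ and all large $T$, some rank-one adapter has $\mathrm{Forget}\le\delta$ and $\mathrm{Learn}\ge2-\delta$.*

The proofs are in Appendix C.

## 4. Phase Transitions in Learning Without Forgetting

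### 4.1. Phase Transition With Respect to the Norm

Once $2\rho$ exceeds every gap, the obstruction of Section 3 disappears entirely.

**Assumption 4.1.** $\lambda_{d-1}+\lambda_d\le\rho_{\rm mem}$.

This holds whenever $\operatorname{rank}V\le d-2$, as for a head of small inner dimension. Some condition of this kind is necessary. If $\lambda_d>\rho$, then $\|\Phi_t^{-1}\|$ decays exponentially, and Lemma B.1 again reduces every adapter to a linear probe. Only the next theorem uses Assumption 4.1.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\rho>\rho_{\rm mem}$. Let $X^1,\dots,X^N$ be prompts of any lengths in the hemisphere $\{\langle x,u_1\rangle>0\}$. Assume that each contains two distinct tokens and that no two have the same set of tokens.*

*Then for all targets $y^1,\dots,y^N\in\mathbb S^{d-1}$, all $\delta>0$ and all large $T$, there is a rank-one adapter of budget $\rho$ and depth $T$ such that*
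$$
\|x_i^j(T)-y^j\|\le\delta\qquad\text{for all }i,j.
$$
*For almost every family of prompts, a value adapter suffices.*

Taking $y^j=u_1$ on the old prompts gives learning without forgetting, for any number of old and new prompts. By Theorem 3.1, the conclusion fails for every $\rho<\rho_{\rm mem}$, even at full rank: the outputs of tight prompts then lie near a proper subspace. Since the constructions have rank one, the thresholds $\rho_{\rm sep}$ and $\rho_{\rm mem}$ are unchanged if the budget is measured in Frobenius norm.

The proof, in Appendices D.1 and D.2, rests on a lag caused by the context. A single token follows $[\Phi_tx]$ exactly. Now take $\widetilde A=0$ and let $\widetilde V$ generate a rotation of a plane. Two tokens in this plane at angles $\theta\pm\varphi$ turn only $\cos^2\varphi$ times as fast as a single token.

We steer one prompt to the bottom of the spectrum, where the adapter can spread its tokens apart. We rotate it there and then undo the propagator. The other prompts stay tight and return to their places, while the selected prompt is displaced by its lag.

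### 4.2. Phase Transition With Respect to the Rank

This construction treats one prompt at a time. We now ask when an adapter can act nonlinearly on a fixed fraction of all tight prompts. Fix $n\ge2$, and let $\mu_s$ be the normalized volume measure on
$$
\{X\in(\mathbb S^{d-1})^n:\ \bar x\in\mathcal C,\ s(X)\le s\}.
$$

**Theorem 4.3.** *(i) If $\rho<\rho_{\rm ctx}(r)$, there is $C$ such that for all small $s$, every adapter of rank $r$, budget $\rho$ and any depth $T$ satisfies*
$$
\mathbb E_{\mu_s}\max_i\big\|x_i(T)-[\Phi_T\bar x]\big\|\le C\sqrt s .
$$

*(ii) If $\rho>\rho_{\rm ctx}(r)$, there is $c>0$ such that for all small $s$, some adapter of rank $r$ and budget $\rho$ satisfies*
$$
\mathbb E_{\mu_s}\|x_1(T)-g(\bar x)\|\ge c\qquad\text{for every measurable }g .
$$

The proof is in Appendix D.3. The trace appears because nonlinear effects on a typical prompt are damped by the product of the largest and smallest singular values of $\Phi_t$. To make this product decay, the adapter must offset the growth of $\det\Phi_t$, and $|\operatorname{tr}\Delta V|\le r\rho$.

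The last two thresholds can be far apart. Let $d\ge4$ and $\lambda_i=\max\{d-1-i,0\}/(d-2)$, so that $\|V\|=1$. Then
$$
\rho_{\rm sep}=\rho_{\rm mem}=\frac1{2(d-2)},\qquad
\rho_{\rm ctx}(r)=\frac{d-1}{2(d+r-2)}\ge\frac14 .
$$
Rank-one adapters of norm $O(1/d)$ can memorize any finite data set as in Theorem 4.2. Yet every adapter of budget less than $1/4$ is a linear probe on most tight prompts.

## 5. Discussion

In this model, the norm decides whether forgetting is forced, and the rank enters only when one asks for nonlinear behavior on a distribution of prompts. The top spectral gap, singled out by Koubbi et al. (2026), gives the first transition. The transition to unrestricted learning is set by the largest gap, wherever it lies in the spectrum.

The results have several limits. The backbone is a single tied head with a positive semidefinite value matrix. The lower bounds concern tight prompts. This suffices to make the thresholds sharp, but it does not describe all prompts. The adapters are constructed rather than trained, and we give no useful bound on their depth. We do not treat the critical budgets themselves, and we report no experiments.

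## A. Generalities on Linear Control

A *relaxed* adapter allows $\Delta V$ to be measurable, with values in the convex hull of the matrices permitted by Definition 2.1. By the singular value decomposition, this hull contains the ball $\{\|\Delta V\|_*\le\rho\}$, already for $r=1$.

**Lemma A.1 (Relaxation).** *On a finite time interval, the trajectories of a relaxed adapter can be approximated arbitrarily well, uniformly over all prompts, by those of an adapter with the same depth, rank, budget and $\Delta A$.*

*Proof.* By switching rapidly, choose a permitted piecewise constant $\Delta V'$ for which $\sup_t\|\int_0^t(\Delta V'-\Delta V)\|$ is as small as desired. The field (1) is affine in $\Delta V$. It is bounded and Lipschitz for the norm $\max_i\|x_i\|$, uniformly in $n$. Integrate by parts on each interval where $\Delta A$ is constant, and apply Grönwall's lemma. ∎

It therefore suffices to construct relaxed adapters. Fix $k\ge2$. Call a relaxed value adapter *basic* if it is piecewise constant and
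$$
\Delta V=\Pi_k\Delta V\Pi_k,\qquad \operatorname{tr}\Delta V=0,\qquad \|\Delta V\|_*\le\rho .
$$
Let $\bar\lambda=(\lambda_1+\dots+\lambda_k)/k>0$.

**Lemma A.2.** *Suppose $\mathrm{gap}_i<2\rho$ for all $i<k$.*

1. *Some basic adapter has a propagator $w$ that permutes the lines $\mathbb Ru_1,\dots,\mathbb Ru_k$ cyclically.*
2. *There is $\tau_0>0$ such that for every $\tau\ge\tau_0$, some basic adapter of depth $\tau$ has propagator $e^{\bar\lambda\tau}I$ on $E_k$. We call it a loop.*
3. *For every $G\in GL^+(E_k)$, some basic adapter has propagator $KG$ on $E_k$ with $K\ge2$. Its depth is bounded when $G$ ranges over a compact set.*

*Proof.* For distinct $i,j\le k$ and $|\theta|\le\rho$, applying $\Delta V=\theta u_iu_j^\top$ for unit time gives the propagator
$$
e^V(I+\theta\kappa_{ij}u_iu_j^\top),\qquad \kappa_{ij}=\int_0^1e^{(\lambda_j-\lambda_i)t}dt>0. \tag{3}
$$

We first exchange the lines of $u_i$ and $u_{i+1}$, for $i<k$, while preserving all other eigenlines. If $\mathrm{gap}_i=0$, use a small generator of rotations of their plane.

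Otherwise let $v_\pm=(u_i\pm u_{i+1})/\sqrt2$ and $\Delta V=-\rho v_+v_-^\top$. In the basis $(v_+,v_-)$, the corresponding block of $\widetilde V$ is a scalar matrix plus
$$
\begin{pmatrix}0&\mathrm{gap}_i/2-\rho\\ \mathrm{gap}_i/2&0\end{pmatrix}.
$$
Its eigenvalues are not real, so at some time its flow carries $\mathbb Ru_i$ to $\mathbb Ru_{i+1}$. Now set $\Delta V=0$. The line $\mathbb Ru_{i+1}$ stays fixed, and every other line of the plane converges to $\mathbb Ru_i$. After a long enough time, a step (3) with the matrix $u_{i+1}u_i^\top$ completes the exchange exactly. Composing these exchanges proves 1.

For $t\ge0$, the matrix $we^{tV}$ also permutes the $k$ lines cyclically. Hence $(we^{tV})^{2k}$ is a positive scalar on $E_k$. Taking determinants identifies the scalar, which proves 2.

In particular, $(we^V)^{2k-1}w$ is a positive multiple of $e^{-V}$ on $E_k$. Together with (3), this realizes every small shear $I+\theta u_iu_j^\top$ up to a positive factor. By Gaussian elimination, each matrix in a compact subset of $SL(E_k)$ is a product of a bounded number of small shears. Appending a loop makes the factor at least $2$. ∎

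## B. General Results on Tight Prompts

Let $m=\frac1n\sum_ix_i$ and $\Sigma=\frac1n\sum_i(x_i-m)(x_i-m)^\top$. Along a trajectory, write $\bar x(t)$ for the center and $s(t)$ for the spread, with $s_0=s(0)$. Define
$$
a=\langle\bar x,\widetilde V\bar x\rangle,\qquad R(t)=\exp\int_0^ta,\qquad U(t)=R(t)\,\Phi_t^{-1}\bar x(t).
$$
Thus $U(0)=\bar x(0)$, $\bar x=[\Phi_tU]$ and $R=\|\Phi_tU\|$. The motion of $U$ measures the deviation from the linear flow.

**Lemma B.1.** *For small spread, and for every difference $\xi=x_i-x_j$,*
$$
\dot{\bar x}=\mathsf P_{\bar x}\widetilde V\bar x+\mathcal E,\qquad
\mathcal E=\mathsf P_{\bar x}(\widetilde V\Sigma\widetilde A-\Sigma\widetilde V)\bar x+O(s^3), \tag{4}
$$
$$
\dot\xi=-a\xi-\langle\xi,\widetilde V\bar x\rangle\bar x+O(s^2). \tag{5}
$$
*There is $c_0>0$ such that, as long as $s_0(1+\int_0^tR^{-1})\le c_0$,*
$$
\frac{s_0}{2R}\le s\le\frac{2s_0}R,\qquad \dot U=\Phi_t^{-1}R\mathcal E,\qquad \|R\mathcal E\|\le\frac{Cs_0^2}{R}. \tag{6}
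$$
*The constants depend only on bounds for $\|\widetilde V\|$ and $\|\widetilde A\|$.*

*Proof.* Since $\langle x_i,\bar x\rangle=1-\|x_i-\bar x\|^2/2$, we have
$$
\|m\|=1-O(s^2),\qquad \langle\xi,\bar x\rangle=O(s^2),\qquad \Sigma\bar x=O(s^3). \tag{7}
$$
Each token gives $x_j$ the weight $\frac1n\big(1+\langle\widetilde A\bar x,x_j-m\rangle+O(s^2)\big)$. Hence $m_i=m+\Sigma\widetilde A\bar x+O(s^3)$. With $v=\widetilde V(m+\Sigma\widetilde A\bar x)$, this gives
$$
\dot x_i=v-\langle x_i,v\rangle x_i+O(s^3),\qquad \dot m=(I-mm^\top-\Sigma)v+O(s^3).
$$
The second identity and $\dot{\bar x}=\mathsf P_{\bar x}\dot m/\|m\|$ give (4). Subtracting two copies of the first gives (5).

Applying (5) to a longest difference gives $\dot s=-as+O(s^2)$ almost everywhere. Thus $sR=s_0\exp O(\int_0^ts)$. Also $R^{-1}\le C(1+\int_0^tR^{-1})$, because $a$ is bounded. The bounds on $s$ follow by continuation when $c_0$ is small. Finally, $\frac d{dt}(R\bar x)=\widetilde VR\bar x+R\mathcal E$ and $\mathcal E=O(s^2)$. ∎

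We use two consequences repeatedly. Both follow from (6) and $R\ge\|U\|/\|\Phi_t^{-1}\|$.

**(B1)** An adapter of bounded depth sends the center to $[\Phi\bar x]+O(s_0^2)$ and multiplies the spread by a bounded factor.

**(B2)** Let $\rho>\rho_{\rm mem}$, and take $k=d$ in Lemma A.2. Any duration $\tau\ge\tau_0$ can be filled with loops of depths in $[\tau_0,2\tau_0]$. Then $\|\Phi_t^{-1}\|\le Ce^{-\bar\lambda t}$ throughout. At the end the center has moved by $O(s_0^2)$, uniformly in $\tau$, and the spread is at most $Cs_0e^{-\bar\lambda\tau}$.

## C. Proofs of Results in Section 3

### C.1. Proof of Theorem 3.1

The proof of (i) also applies to relaxed adapters. Set
$$
S=2\Pi_k-I,\qquad q(x)=\langle Sx,x\rangle,\qquad \lambda=\frac{\lambda_k+\lambda_{k+1}}2>0.
$$
Since $S(V-\lambda)\succeq\frac12\mathrm{gap}_kI$, we have
$$
2\langle Sx,(\widetilde V-\lambda)x\rangle\ge\gamma\|x\|^2. \tag{8}
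$$

**The prompt stays tight.** The vector $Y=e^{-\lambda t}R\bar x$ solves $\dot Y=(\widetilde V-\lambda)Y+f$, where $f=e^{-\lambda t}R\mathcal E$. As long as $\|\mathcal E\|\le\gamma/4$, (8) gives
$$
\tfrac d{dt}q(Y)\ge\tfrac\gamma2\|Y\|^2\ge\tfrac\gamma2q(Y).
$$
Since $q\ge1/8$ on $\mathcal C$, we obtain $R\ge\|Y\|\ge e^{\gamma t/4}/3$. For small $s_0$, Lemma B.1 then keeps $\|\mathcal E\|<\gamma/4$. These bounds therefore hold for all $t$, and
$$
s(t)\le6s_0e^{-\gamma t/4},\qquad \|f(t)\|\le Cs_0^2e^{-\gamma t/4}.
$$

**A nearby linear trajectory.** Consider the boundary value problem
$$
\dot W=(\widetilde V-\lambda)W+f,\qquad W(0)\in E_k,\quad W(T)\in E_k^\perp .
$$
By (8), $\frac d{dt}q(W)\ge-\|f\|^2/\gamma$. Every solution thus satisfies
$$
\|W(0)\|^2+\|W(T)\|^2\le\frac1\gamma\int_0^T\|f\|^2\le Cs_0^4 .
$$
For $f=0$ the first inequality gives uniqueness, and existence follows by linear algebra.

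Put $p=\bar x(0)-W(0)$. Then $Y(T)=e^{-\lambda T}\Phi_Tp+W(T)$, so
$$
\max_i\|x_i(T)-[\Phi_Tp]\|\le Cs_0e^{-\gamma T/4}. \tag{9}
$$

**Reduction of the rank.** By the uniqueness just proved, $F=\Phi_T^{-1}E_k^\perp$ is complementary to $E_k$. Let $L$ be the projection onto $E_k$ along $F$, and set $M=\Phi_TL$. For $z=p-Lp\in F$, (8) gives
$$
q(z)\le q(e^{-\lambda T}\Phi_Tz)=-\|e^{-\lambda T}\Phi_Tz\|^2 .
$$
Hence both $\|e^{-\lambda T}\Phi_Tz\|$ and $\|\Pi_kz\|$ are at most $\|(I-\Pi_k)z\|=\|(I-\Pi_k)p\|\le1$. Therefore $Y(T)=e^{-\lambda T}Mp+O(1)$, which gives (2).

If $k=1$, then $\|\Pi_1z\|\le\|(I-\Pi_1)p\|<\langle p,u_1\rangle$. So $Lp$ is a positive multiple of $u_1$, and $[Mp]=[\Phi_Tu_1]$. This proves (i).

For (ii), Lemma A.2 gives, for all large $T$, a basic adapter of depth $T$ whose propagator is a positive multiple of $G$ on $E_k$. It preserves $E_k^\perp$, so $L=\Pi_k$. Apply (i), and then Lemma A.1 with error $e^{-\gamma T/4}$. ∎

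### C.2. Proof of Corollary 3.2

Part 1 is the case $k=1$ of Theorem 3.1. In part 2, the vectors $p^j$ of the theorem lie in $E_k$ and are close to $\bar x^j$, uniformly over adapters.

If $\bar x^0$ is interior to $\Gamma$, then $p^0$ is a nonnegative combination of $p^1,\dots,p^N$. The same holds after applying $M$. A cap $\{x\in\mathbb S^{d-1}:\|x-u_1\|\le\theta\}$ with $\theta<\sqrt2$ generates a convex cone, so (2) gives the inequality.

If $\bar x^0\notin\Gamma$, there is $\ell\in E_k$ with $\langle\ell,\bar x^0\rangle<0<\langle\ell,\bar x^j\rangle$ for all $j\ge1$. To obtain it, separate $\bar x^0$ from $\Gamma$ and add a small multiple of $u_1$. These inequalities persist for the $p^j$, with a uniform margin. Since $k\ge2$, the singular matrix $u_1\ell^\top$ is a limit of elements $G\in GL^+(E_k)$. By Theorem 3.1(ii), we can send the old prompts arbitrarily close to $u_1$ and the new one arbitrarily close to $-u_1$. ∎

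## D. Proofs of Results in Section 4

### D.1. Moving One Prompt

Assume $\rho>\rho_{\rm mem}$ and Assumption 4.1. We use Lemma A.2 with $k=d$.

**Lemma D.1.** *Fix $b,\eta>0$ and $n\ge2$. There are $c,C>0$ such that the following holds for all small $\sigma>0$.*

*Consider finitely many prompts of spread at most $\sigma^2$. Select one with $n$ tokens, nonzero spread and center $\bar x$. Let $v\perp\bar x$ be a unit vector, and suppose all other centers are at distance at least $b$ from $\operatorname{span}(\bar x,v)$. Then there is a relaxed rank-one value adapter after which:*

- *the selected center has moved by $hv'$, where $c\sigma\le h\le C\sigma$ and $\|v'-v\|\le\eta$;*
- *every other center has moved by at most $C\sigma^4$;*
- *all spreads are at most $\sigma^2$.*

*Proof.* We may assume that $\eta$ is small compared with $b$ and with $\rho-\lambda_{d-1}-\lambda_d$.

**Step 1: alignment.** Choose $G\in SO(d)$ with $G\bar x=u_d$ and $Gv=u_{d-1}$. Realize a positive multiple of $G$ in bounded depth. By (B1), the centers are rotated by $G$ up to $O(\sigma^4)$, and the spreads are $O(\sigma^2)$. Restart time here. Through Step 3, the symbols $\bar x,s,R,U$ refer to the selected prompt.

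Let $\xi$ be a longest difference of its tokens, so $\|\xi(0)\|=s_0$. Perturb $u_{d-1}$ by $\pm\eta\xi(0)/(8s_0)$, with the sign of $\langle u_{d-1},\xi(0)\rangle$. Project the result onto $\bar x(0)^\perp$ and normalize. By (7), this gives a unit vector $v_1\perp\bar x(0)$ with
$$
\|v_1-u_{d-1}\|\le\eta/2,\qquad |\langle\xi(0),v_1\rangle|\ge\eta s_0/16 .
$$

Let $H=\operatorname{span}(\bar x(0),v_1)$, with orthogonal projections $\Pi_H$ onto $H$ and $\Pi_\perp$ onto $H^\perp$. Let $J$ be the quarter-turn of $H$ taking $\bar x(0)$ to $v_1$, extended by zero. Replace the two lowest eigenvalues of $V$ by zero, and conjugate by a rotation within $O(\eta)$ of $I$ that takes $\operatorname{span}(u_{d-1},u_d)$ to $H$. We obtain $V'\succeq0$ with
$$
V'H=0,\qquad \|V'-V\|_*\le\lambda_{d-1}+\lambda_d+O(\eta).
$$

**Step 2: spreading and rotating.** Fix a small $\kappa>0$, and then $\varepsilon>0$ small compared with $\eta$. Let $t_1=\kappa^{-1}\log(\sigma/s_0)$ and $t_2=t_1+\varepsilon/\sigma$. Use
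$$
\widetilde V=V'+2\kappa\Pi_\perp+B+f\bar x^\top,\qquad
B=\begin{cases}-\kappa\Pi_H&\text{on }[0,t_1],\\ -\kappa J&\text{on }(t_1,t_2].\end{cases}
$$

The vector $f\in H^\perp$ is chosen to keep $\bar x$ in $H$, that is, to make $\Pi_\perp\dot m=0$. This is a linear equation for $f$. Its operator on $H^\perp$ is
$$
\frac1n\sum_i\langle\bar x,m_i\rangle\,\Pi_\perp\mathsf P_{x_i}=I+O(s),
$$
and its right side is $O(s^2)$ by (4). So $f=O(s^2)$ is a smooth function of the selected tokens. Solving the resulting ODE determines $\widetilde V$ as a function of time, which we apply to all prompts. For small $\eta,\kappa,\sigma$, we have $\|\widetilde V-V\|_*\le\rho$.

Here $R(t)=e^{-\kappa\min\{t,t_1\}}$, so $s_0\int_0^{t_2}R^{-1}\le\sigma/\kappa+\varepsilon$. Lemma B.1 therefore applies on all of $[0,t_2]$, and $s\le2\sigma$.

Since $\bar x$ stays in $H$, the vector $J\dot{\bar x}$ is parallel to $\bar x$. By (5) and (7),
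$$
\frac d{dt}\big(R\langle\xi,J\bar x\rangle\big)=O(Rs^2)=O(s_0s).
$$
The total change is $O(s_0(\sigma+\varepsilon))$. By the choice of $\varepsilon$, on $[t_1,t_2]$ we have
$$
\langle J\bar x,\Sigma J\bar x\rangle\ge\frac{\langle\xi,J\bar x\rangle^2}{2n}\ge c\sigma^2. \tag{10}
$$

**Step 3: the lag.** Let $\Psi_t$ be the propagator of $\widetilde V-f\bar x^\top$. On $H$ it is $R(t)$ times a rotation. It preserves $H^\perp$ and expands it by at least $e^{2\kappa t}$. Variation of constants gives the exact formula
$$
\Phi_t=\Psi_t(I+Z_t),\qquad Z_t=\int_0^t\Psi^{-1}f\bar x^\top\Psi .
$$
The matrix $Z_t$ maps $H$ to $H^\perp$ and vanishes on $H^\perp$. Moreover,
$$
\|Z_t\|\le Cs_0^2\int_0^te^{-2\kappa\tau}R^{-1}d\tau\le C\sigma^4,\qquad
\|\Phi_t^{-1}\|\le2\min\{e^{\kappa t},\sigma/s_0\}. \tag{11}
$$
Thus $U=(I-Z_t)\Psi_t^{-1}R\bar x$, where
$$
\Psi_t^{-1}R\bar x=\cos\psi\,\bar x(0)+\sin\psi\,v_1,\qquad \dot\psi=\langle\mathcal E,J\bar x\rangle .
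$$
The interval $[0,t_1]$ contributes $O(\int_0^{t_1}s^2)=O(\sigma^2)$ to $\psi$. On $(t_1,t_2]$ we have $\widetilde V\bar x=-\kappa J\bar x+f$ and $\widetilde V^\top J\bar x=-\kappa\bar x$. By (4) and (7),
$$
\dot\psi=\kappa\langle J\bar x,\Sigma J\bar x\rangle+O(\sigma^3).
$$
With (10), this shows that $h=\psi(t_2)$ lies in $[c\sigma,C\sigma]$, and that
$$
U(t_2)=\bar x(0)+hv_1+O(\sigma^2).
$$

**Step 4: undoing the propagator.** Choose times $t_2=\theta_0>\theta_1>\dots>\theta_L=0$ with spacings at most one. The matrices $\Phi_{\theta_{j+1}}\Phi_{\theta_j}^{-1}$ lie in a fixed compact set. Realize them in succession by Lemma A.2, each in bounded depth and with a scalar factor at least $2$. After $j$ steps, the total propagator is $K_j\Phi_{\theta_j}$ with $K_j\ge2^j$. At the end it is scalar, so each center equals its own $[U]$.

Consider the selected prompt during the step that starts from $K_j\Phi_{\theta_j}$. By (11), the inverse propagator has norm at most $C2^{-j}\sigma/s_0$. The same bound holds for $R^{-1}$ while $\|U\|\ge1/2$. Step 4 therefore adds $O(\sigma)$ to $s_0\int R^{-1}$. By (6), it moves $U$ by at most $C\sum_j4^{-j}\sigma^2=O(\sigma^2)$.

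Now consider another prompt, with its own $R$ and $U$. Its center starts at distance at least $b/2$ from $H$. As long as $\|U-U(0)\|\le b/4$, its component in $H^\perp$ gives $R\ge ce^{2\kappa t}$ on $[0,t_2]$. In the step that starts from $K_j\Phi_{\theta_j}$, it gives $R\ge c2^je^{2\kappa\theta_j}$. By (11), both $\int R^{-1}$ and $\int\|\Phi^{-1}\|R^{-1}$ are bounded over Steps 2–4. Hence (6) shows that $U$ moves by $O(\sigma^4)$, which also closes the continuation argument.

At the end $R\ge1/2$ for every prompt, so all spreads are $O(\sigma^2)$. Apply a multiple of $G^{-1}$, and then enough loops to bring the spreads below $\sigma^2$. By (B1) and (B2), this adds errors $O(\sigma^4)$. Since $\|G^{-1}v_1-v\|\le\eta/2$, the lemma follows. ∎

### D.2. Proof of Theorem 4.2

Distinct tokens of a prompt remain distinct at finite times, because they solve the same nonautonomous ODE. All spreads therefore stay positive.

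**Step 1: a limit point for each prompt.** Fix a loop with a large scalar factor, and let $F$ be its action on prompts of length $n$. By the argument for (B2), $F^j(X)$ converges to a point $(p(X),\dots,p(X))$ for $X$ in a small neighborhood $\mathcal U$ of $(u_1,\dots,u_1)$.

The map $p$ is $C^1$. To see this, use local coordinates $(z,\xi)$ consisting of the center and the token differences. Then
$$
F(z,\xi)=\big(z+O(\|\xi\|^2),\ L(z)\xi+O(\|\xi\|^2)\big),\qquad\|L(z)\|\le1/2 .
$$
Since $F$ is smooth, $DF=\operatorname{diag}(I,L)+O(\|\xi\|)$. Along orbits the errors are uniformly summable, so $DF^j$ converges uniformly.

Since $p(x,\dots,x)=x$, the map $p$ is a submersion if $\mathcal U$ is small. Also, the matrix $L_X=\sum_i\partial_{x_i}p(X)\,\mathsf P_{x_i}$ is close to $\mathsf P_{u_1}$, and so is nonzero.

**Step 2: separating the limit points.** Run the base dynamics until each prompt lies in the neighborhood $\mathcal U$ for its length. We can stop at a time when the token sets are still pairwise different. Indeed, suppose two of them agreed on a set of times with an accumulation point. Then one fixed pattern of equalities between tokens would hold on such a set. By analyticity it would hold at time $0$.

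Suppose now that $p(X)=p(X')$ for two of the prompts. We claim that a short constant adapter
$$
\Delta V=E,\qquad \Delta A=\theta\zeta u_1^\top
$$
separates the two values. Here $E$ has rank at most one, $\|E\|\le\rho$, $\|\zeta\|=1$ and $|\theta|\le\alpha$.

If no such adapter did, the time derivatives of $p(X)$ and $p(X')$ would agree for all these choices. Subtracting the identity for $E=0$ gives
$$
\sum_i\partial_{x_i}p(X)\,\mathsf P_{x_i}E\,m_i(\theta)=\sum_i\partial_{x'_i}p(X')\,\mathsf P_{x'_i}E\,m'_i(\theta).
$$
By linearity and analyticity, this holds for every matrix $E$ and every real $\theta$.

For generic $\zeta$, the function $\langle\zeta,\cdot\rangle$ has unique maximizers $y$ and $y'$ on the two token sets. All tokens have a positive $u_1$-coordinate. Letting $\theta\to\infty$ therefore gives $L_XEy=L_{X'}Ey'$ for every $E$. Since $L_X\ne0$, the vectors $y$ and $y'$ are parallel, hence equal. Every token is the maximizer for an open set of $\zeta$, because the tokens lie on the sphere. The two token sets thus coincide, a contradiction.

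A short enough pulse keeps different token sets different and separated limit points separated. Finitely many pulses therefore make the points $p^j=p(X^j)$ pairwise distinct. They are near $u_1$, so they are pairwise linearly independent.

For almost every family no pulse is needed. At each integer time the base flow is a diffeomorphism, and the level sets of the submersion $p$ are null, so Fubini's theorem applies. The rest of the proof has $\Delta A=0$.

**Step 3: steering.** Since $d\ge3$, we can perturb the targets arbitrarily little so that each $H_j=\operatorname{span}(p^j,y^j)$ is a plane containing no $p^i$ or $y^i$ with $i\ne j$. Choose $b>0$ such that these points are at distance at least $4b$ from $H_j$. Take $\eta\ll\min\{b,\delta\}$, and then $\sigma$ small. Iterate $F$ until every spread is at most $\sigma^2$ and every center is within $\sigma$ of its limit point.

Treat the prompts in order. Apply Lemma D.1 repeatedly to prompt $j$, taking for $v$ the unit vector of $H_j$ orthogonal to its current center, with a fixed orientation. Each application advances the angle of the projected center by $h(1+O(\eta))$. It increases the distance to $H_j$ by at most $\eta h$.

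After $O(1/\sigma)$ applications, the center is within $O(\eta)$ of $y^j$, and the other centers have moved by $O(\sigma^3)$. In particular, the distance hypothesis of the lemma holds throughout.

When all prompts have been treated, every token is within $\delta/2$ of its original target. By (B2), we can extend the adapter to any sufficiently large depth with an additional error $O(\sigma^2)$. Lemma A.1 completes the proof. ∎

### D.3. Proof of Theorem 4.3

In this section $s$ is the parameter of $\mu_s$, and $s_0\le s$ is the initial spread. Write
$$
\rho_0=\frac{\operatorname{tr}V+(d-2)\lambda_d}{d+r-2}.
$$

**Below the threshold.** For every nonzero matrix $\Phi$,
$$
\operatorname{vol}\{z\in\mathbb S^{d-1}:\|\Phi z\|<\theta\|\Phi\|\}\le C\theta, \tag{12}
$$
since this set lies in a band around the equator orthogonal to a top right singular vector.

It suffices to show that, outside a set of $\mu_s$-measure $O(\sqrt s)$,
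$$
x_i(T)=[\Phi_Tp]+O(\sqrt s)\quad\text{for some }p=\bar x(0)+O(s^{3/2}). \tag{13}
$$
Indeed, $\bar x(0)$ is uniform on $\mathcal C$. By (12) we may also assume $\|\Phi_T\bar x(0)\|\ge\sqrt s\,\|\Phi_T\|$, and then $[\Phi_Tp]=[\Phi_T\bar x(0)]+O(s)$.

If $\rho<\rho_{\rm mem}$, (13) follows from (9). It remains to treat $\rho<\rho_0$. Let $\sigma_1$ and $\sigma_d$ be the extreme singular values of $\Phi_t$. We have $\sigma_d\ge e^{(\lambda_d-\rho)t}$ and $\det\Phi_t\ge e^{(\operatorname{tr}V-r\rho)t}$. Hence
$$
(\sigma_1\sigma_d)^{d-1}\ge\sigma_d^{d-2}\det\Phi_t\ge e^{(d+r-2)(\rho_0-\rho)t}.
$$
So $\sigma_1\sigma_d\ge e^{\nu t}$ and $\sigma_1\ge e^{\nu t/2}$, for some $\nu>0$ independent of the adapter.

Call an integer $j\in[0,T]$ *bad* for a prompt if
$$
\|\Phi_j[U(j)]\|<\sqrt s\,e^{-\nu j/4}\|\Phi_j\| .
$$
The integer $0$ is not bad. Both $\log R$ and $\log\sigma_1$ are uniformly Lipschitz in time. Up to and including the first bad integer, and while $\|U\|\in[1/2,2]$, we therefore have $R\ge c\sqrt s\,e^{-\nu t/4}\sigma_1$. On this interval, Lemma B.1 and continuation give
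$$
s(t)+\int_0^ts(\tau)\,d\tau\le C\sqrt s,\qquad
\|U(t)-U(0)\|\le Cs^2\int_0^t\frac{d\tau}{\sigma_dR}\le Cs^{3/2}. \tag{14}
$$
Thus (13) holds for prompts with no bad integer.

Let $\mathcal B_j$ be the set of prompts in the support of $\mu_s$ whose first bad integer is $j$. We bound its volume by Liouville's formula. Put $D=(n-1)(d-1)$.

At $(x,\dots,x)$, the linearization of (1) sends tangent vectors $(\xi_i)$ to $(\mathsf P_x\widetilde V\frac1n\sum_l\xi_l-a\xi_i)$. The divergence at a tight prompt is therefore $\operatorname{tr}\widetilde V-(d+D)a+O(s(t))$. By (14), the Jacobian of the time-$j$ flow on $\mathcal B_j$ is comparable to
$$
\det\Phi_j\,\|\Phi_jz\|^{-(d+D)},\qquad z=[U(j)]=[\Phi_j^{-1}\bar x(j)].
$$
The image prompt has center $y=[\Phi_jz]$ and spread at most $Cs/\|\Phi_jz\|$.

By rotation invariance, the prompts with center in $dy$ and spread at most a small $s'$ have volume comparable to $(s')^Ddy$. Also $dy=\det\Phi_j\,\|\Phi_jz\|^{-d}dz$. In the change of variables all powers of $\|\Phi_jz\|$ cancel, leaving
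$$
\operatorname{vol}(\mathcal B_j)\le Cs^D\operatorname{vol}\{z:\|\Phi_jz\|<\sqrt s\,e^{-\nu j/4}\|\Phi_j\|\}.
$$
By (12), $\mu_s(\mathcal B_j)\le C\sqrt s\,e^{-\nu j/4}$. Summing over $j$ proves (i).

**Above the threshold.** Since $\operatorname{tr}V>r\lambda_d$, we have $\rho_0>\lambda_d$. Choose $\rho'\in(\rho_0,\rho)$ close enough to $\rho_0$ that
$$
\chi=\frac{\operatorname{tr}V-\lambda_d-(r-1)\rho'}{d-1},\qquad \chi'=\lambda_d-\rho'
$$
satisfy $\chi>0$ and $\chi+\chi'<0$. Let $V_-=V-\rho'\sum_{i>d-r}u_iu_i^\top$, and take $w$ from Lemma A.2 with $k=d-1$. Then
$$
G=(we^{\tau V_-})^{2(d-1)}=\operatorname{diag}(\beta I_{d-1},\beta')
$$
is the propagator of a relaxed adapter of rank $r$. Moreover $\log\beta=2(d-1)\tau\chi+O(1)$ and $\log\beta'=2(d-1)\tau\chi'+O(1)$. Fix $\tau\ge1$ so large that $\beta>1$ and $\beta\beta'<1$.

Let $L$ be the least integer with $(\beta\beta')^L\le s^2$. Apply the adapter for $G$ during $L$ periods. Then, during $L$ more periods, apply a fixed adapter with propagator $KG^{-1}$, where $K\ge2\beta$. It exists by Lemma A.2 with $k=d$. The final propagator is scalar.

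After $j$ periods the propagator is $\operatorname{diag}(\omega_jI_{d-1},\omega_j')$. Within the next period it differs from this matrix by a left factor that is bounded and has bounded inverse. The numbers $\omega_j\ge\omega'_j$ satisfy two properties: $\omega_j$ increases geometrically, and $\omega_j\omega_j'$ is comparable to $s^2$ at $j=L$ and increases geometrically with $|j-L|$.

While $\|\Pi_{d-1}U\|\ge1/2$, we have $R\ge c\omega_j$. So (6) gives
$$
\|\Pi_{d-1}\dot U\|\le\frac{Cs_0^2}{\omega_j^2},\qquad
|\langle u_d,\dot U\rangle|\le\frac{Cs_0^2}{\omega_j\omega_j'}\le C\Big(\frac{s_0}s\Big)^2e^{-c|j-L|}. \tag{15}
$$
By continuation these bounds hold throughout. With $Q=\int_0^T\langle u_d,\dot U\rangle\,dt$, we obtain
$$
x_i(T)=[\bar x(0)+Qu_d]+O(s),\qquad |Q|\le C(s_0/s)^2. \tag{16}
$$

We next show that $|Q|$ can be kept away from zero with positive probability. Compare two adapters with this same $\Delta V$. The first has $\Delta A=0$. The second has $\Delta A=\alpha u_du_1^\top$ on the first unit interval $\mathcal I$ of the $L$-th period, and $\Delta A=0$ elsewhere. On $\mathcal I$, we have $\widetilde V=V_-$ and $\Phi_t$ is diagonal. Let $Q^0,Q^1$ be the two values of $Q$.

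The two trajectories agree before $\mathcal I$. Let $s_1=O(s/\omega_L)$ be their spread at its start. Over any fixed number of later periods, their tokens differ by $O(s_1^2)$, by Grönwall's lemma. Their covariances therefore differ by $O(s_1^3)$. Use (4) on these periods and (15) on the remaining ones. As $s\to0$, uniformly over prompts,
$$
Q^1-Q^0=\alpha\int_{\mathcal I}\frac{R}{(\Phi_t)_{dd}}\,\langle u_1,\bar x\rangle\,\big\langle u_d,\mathsf P_{\bar x}V_-\Sigma u_d\big\rangle\,dt+o(1). \tag{17}
$$

During the first $L$ periods the propagator preserves $E_{d-1}$ and $\mathbb Ru_d$. By (15), the last coordinate of the center satisfies
$$
|\bar x_d(t)|\le C(\omega_j'/\omega_j)\,|\bar x_d(0)|+Cs^2/\omega_j^2 .
$$
In particular, $\bar x_d=o(1)$ on $\mathcal I$. For $\xi=x_1-x_2$, (5) now gives, up to the end of $\mathcal I$,
$$
|R\xi_d-\xi_d(0)|\le Cs\,(|\bar x_d(0)|+s).
$$

Consider prompts with $|\xi_d(0)|\ge s/2$ and with $|\bar x_d(0)|$ below a small constant. Their $\mu_s$-measure is bounded below as $s\to0$. For these prompts, on $\mathcal I$,
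$$
\Sigma_{dd}\ge cs^2/R^2,\qquad\|\Sigma\|\le Cs^2/R^2,\qquad \langle u_1,\bar x\rangle\ge c,\qquad R\,(\Phi_t)_{dd}\asymp s^2.
$$
The last inner product in (17) equals $\chi'\Sigma_{dd}+o(\|\Sigma\|)$, and $\chi'<0$. Hence $|Q^1-Q^0|\ge c$ on this set. For one of the two adapters, it follows that $\mu_s(|Q|\ge c_1)\ge c_1$, with $c_1>0$ independent of $s$.

On the other hand, (16) gives $|Q|\le c_1/2$ whenever $s_0/s$ is below a small constant. Conditionally on any center, this event has probability at least some $c_2>0$. The map $Q\mapsto[\bar x+Qu_d]$ is bi-Lipschitz on bounded intervals, uniformly in $\bar x\in\mathcal C$. For a given center, the outputs on the two events are therefore at distance at least some $c_3>0$. Any value $g(\bar x)$ is at distance at least $c_3/2$ from one of these two sets of outputs. Thus
$$
\mathbb E_{\mu_s}\|x_1(T)-g(\bar x)\|\ge c_1c_2c_3/2 .
$$
Lemma A.1 replaces the relaxed adapter by an adapter of rank $r$, which proves (ii). ∎
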